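# Topological Graph Neural Networks Are Parallel Computers

Claude

*Autonomous unpublished manuscript*

## Abstract

The topological graph layer TOGL calculates the persistent homology of learnt filtrations and returns each persistence tuple to the vertex that created it. We determine what small networks built from this layer can compute. On every connected graph with $n$ vertices and maximum degree $\Delta$, a network of depth $O(\log^2 n)$ and width $O(\Delta\log n)$ with random node features lets all vertices fetch values from arbitrary other vertices at once. Distances and bottlenecks play no role, and the dependence on $\Delta$ is optimal. Message passing needs depth times width $\Omega(n)$, even with virtual nodes, static topological features and topological readouts. On connected graphs of polylogarithmic degree with vertex identifiers, TOGL networks of polylogarithmic size compute *exactly* what a shared-memory machine computes in polylogarithmic time with a near-linear number of processors. After subdividing edges, this holds for all connected graphs.

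## 1 Introduction

Message-passing graph neural networks (GNNs) move information along edges. Their depth limits how far it travels, and their width limits how much of it crosses a small cut. The second limitation is a form of *over-squashing* (Loukas, 2020; Alon and Yahav, 2021).

Horn et al. (2022) introduced TOGL to give GNNs access to global structure. They showed that it distinguishes graphs on which the Weisfeiler–Lehman test fails. Their experiments suggest more: topology saves layers, learnable filtrations beat static ones, and a topological *layer* can beat a topological *readout*. These are claims about resources, which Weisfeiler–Lehman comparisons do not measure.

We prove versions of all three claims, starting from the observation that persistence transports data. Take a path on $4r+1$ vertices and numbers $\mu_1,\dots,\mu_r\in[0,1]$ stored in its left half. Give the vertices the filtration values

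$$\dots,\ -5,\ \ 5+\tfrac{\mu_2}{2},\ \ -3,\ \ 3+\tfrac{\mu_1}{2},\ \ \mathbf{0},\ \ 2,\ \ -2,\ \ 4,\ \ -4,\ \dots$$

The component created at $-2i$, in the right half, first meets an older component at $2i+1+\mu_i/2$. A single filtration has thus carried $r$ real numbers through one vertex to $r$ different recipients. The difficulty is to obtain arbitrary communication patterns on a graph whose vertices initially know nothing about their positions.

**Our contributions.** We show that TOGL networks realise every communication pattern in $O(\log^2 n)$ layers (Theorem 1). This yields an exact characterisation of networks of polylogarithmic size (Theorem 2). We also prove an exponential separation from readouts and static features (Theorem 3), and a matching lower bound in terms of the maximum degree (Theorem 4).

## 2 Background: Computational Topology and Networks

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge2$ vertices. A function $f\colon V\to\mathbb R$ filters $G$ by the subgraphs induced on $\{v: f(v)\le a\}$. We call $u$ *older* than $v$ if $f(u)<f(v)$. The $0$-dimensional persistence tuple of $v$ is $(f(v),\operatorname{death}(v))$, where $\operatorname{death}(v)$ is the least threshold at which $v$ is connected to an older vertex. The oldest vertex receives $\max f$. An edge that closes a cycle receives a $1$-dimensional tuple, consisting of its entry value and $\max f$. Ties are broken by vertex identifiers, although our constructions do not depend on this rule.

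A *TOGL network* updates node features $x^{(v)}$ by layers of two kinds.

- A *message-passing layer* (Gilmer et al., 2017) sets $x^{(v)}\leftarrow U\big(x^{(v)},\bigoplus_{u\sim v}M(x^{(v)},x^{(u)})\big)$, where $\bigoplus$ is a coordinatewise sum or maximum.
- A *TOGL layer* uses the $k$ coordinates of $\Phi(x^{(v)})$ as filtration functions. It adds to $x^{(v)}$ an embedding $\Psi$ of the $k$ tuples of $v$. The embedding may also use a *pooled vector*, obtained by summing an MLP over the tuples of all vertices or edges.

Here $U,M,\Phi,\Psi$ are ReLU MLPs with rational weights. The *depth* $L$ is the number of layers. The *width* $d$ bounds $k$ and the dimensions of features, messages and pooled vectors. In our constructions, $\Phi$ is a coordinate projection, $\Psi$ is linear, and no pooled vector is used.

**Notation.** A *word* is an integer with $O(\log n)$ bits. The input of a vertex consists of $O(1)$ words and includes a unique identifier. Random node features can supply identifiers, since uniform samples from $\{1,\dots,n^3\}$ are distinct with probability at least $1-1/n$. Tuples of words are ordered lexicographically.

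## 3 Related Work

The theory of persistence in GNNs has concentrated on distinguishing pairs of graphs. Immonen et al. (2023) characterise the pairs separated by colour filtrations. Ballester and Rieck (2024) relate persistence to the Weisfeiler–Lehman hierarchy, and Franco et al. (2026) give a stronger descriptor. To our knowledge, no earlier work characterises the functions that persistence networks of limited size compute.

Such comparisons exist for other architectures, and they are the model for ours. Loukas (2020) relates message passing to distributed computing, and Sanford et al. (2024) relate transformers to massively parallel computation. Cai et al. (2023) approximate full attention using a virtual node, at linear depth or polynomial width. A transformer has all-to-all communication built in, whereas we have to extract it from persistence.

The closest technical precursor is due to Glisse (2023, Section 6). To prove a sorting lower bound, he filters a particular tree so that persistence pairs each number with its successor. He also notes that one value can change the entire pairing on a path. Our Lemma 1 adapts these two observations to arbitrary graphs and to many clusters operating at once.

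Distributed models with connectivity primitives are also related (Ghaffari and Zuzic, 2022; Emek et al., 2024). From this area we borrow Borůvka-style merging of clusters along stars. The reconfigurable circuits of Emek et al. overcome distances, but carry only $\tilde O(s)$ bits per round across a cut of $s$ edges. TOGL obeys no such bound. Simulating shared memory by sorting is classical (Nassimi and Sahni, 1981).

## 4 TOGL as a Parallel Machine

In the *lookup task*, every vertex $v$ has a label $\lambda_v$, a value $\mu_v$ and a query $q_v$. It must output $\mu_u$, where $u$ has the largest identifier among the vertices with $\lambda_u=q_v$. If there is no such vertex, it outputs $0$. This is attention with exact matching, and it includes routing along an arbitrary permutation.

The *subdivision* of a graph replaces each edge by a path of six edges and marks the original vertices and the midpoints. It does not change the underlying topological space.

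### 4.1 Routing

**Theorem 1.** *For all $n$ and $\Delta<n$, there are TOGL networks that solve the lookup task on the following $n$-vertex graphs.*

*(a) All connected graphs of maximum degree at most $\Delta$, with depth $O(\log^2 n)$ and width $O(\Delta\log n)$. The network uses $O(\log n)$ random words per vertex, and all outputs are correct with probability at least $1-1/n$.*

*(b) The same graphs, deterministically, with depth $O(\log^2 n+\Delta^2\log n)$ and width $O(\Delta^2)$.*

*(c) All subdivisions of connected graphs, deterministically, with depth $O(\log^2 n)$ and width $O(1)$.*

*All features are words, and the number of parameters is polynomial in the width and $\log n$. If real features are allowed, the values may instead be arbitrary numbers in $[0,1]$, which are delivered exactly.*

In the real-valued case, the derivative of an output with respect to the value it requests equals $1$, whatever lies between the two vertices.

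*Proof sketch.* We divide the graph into cells, each of which can choose separately when it enters a filtration and how old it is. If cells enter in a connected order, each can read from its successor. This suffices to build a spanning tree by merging clusters. Splitting the tree at a centroid gives two orders that can be interleaved freely, like the two halves of the path in Section 1. Interleavings implement shifts of an array, and shifts implement sorting. Appendices A–C contain the full proof.

### 4.2 Expressive Power

A *task* prescribes $O(1)$ output words at every vertex of a graph with inputs. A family of networks is *efficient* if its member for $n$ vertices can be written down from $n$ in time $(\log n)^{O(1)}$. In particular, its depth, width and number of parameters are polylogarithmic.

We compare such families to the parallel random-access machine (PRAM). Its processors have $O(1)$ word registers and share a memory. Concurrent reads are allowed, and concurrent writes are resolved by processor index. The input is given as sorted lists of vertices and edges. A deterministic PRAM algorithm is *efficient* if it uses $n(\log n)^{O(1)}$ processors and $(\log n)^{O(1)}$ time.

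**Theorem 2.** *Let $\mathcal G$ consist of the connected graphs obeying a fixed polylogarithmic degree bound, or of the subdivisions of all connected graphs. A task on $\mathcal G$ is computed by an efficient family of TOGL networks if and only if it is computed by an efficient PRAM algorithm.*

*Proof sketch.* One lookup simulates one step of all processors. Conversely, the persistence pairing reduces to $O(\log n)$ connectivity problems. Appendix D contains the full proof.

Known parallel algorithms therefore give networks of polylogarithmic size for many problems. Examples are minimum spanning trees (Awerbuch and Shiloach, 1987), biconnected components (Tarjan and Vishkin, 1985), planarity (Ramachandran and Reif, 1994), and $(1+\varepsilon)$-approximate single-source distances for fixed $\varepsilon$ (Rozhoň et al., 2022). Via subdivision, these apply to every connected graph.

**Scope and limitations.** Our networks stack many TOGL layers, whereas the experiments of Horn et al. use one. They need identifiers or random features, logarithmic precision, and messages that depend on both endpoints. The weights are constructed, and we do not claim that training finds them.

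## 5 Comparison to Other Architectures

A *pooled network* updates each vertex by an arbitrary function of its own features, those of its neighbours, and a pooled vector in $\mathbb R^d$. In each layer, this vector may be any function of the graph and all features. Vertices may also receive any precomputed features of the graph and its identifiers. The model includes virtual nodes, positional encodings, static structural filtrations (Carrière et al., 2020) and learnt topological readouts (Hofer et al., 2020), even when the readout is fed back after every layer.

**Theorem 3.** *Suppose a bridge splits $G$ into two sets of $n/2$ vertices, and a pooled network of depth $L$ and width $d$ solves the lookup task on $G$.*

*(a) If each coordinate of the features and pooled vectors has $b$ bits, and the success probability is at least $1/2$, then $Ldb=\Omega(n\log n)$.*

*(b) If all maps are continuous and the network is exact on real values, then $Ld\ge n/4$.*

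*Proof.* Fix distinct labels, and let the right-hand vertices query distinct left-hand vertices. Fix all inputs except the left-hand values. For each layer, record the pooled vector and the features at the left end of the bridge. By induction on the layers, these $2Ld$ numbers determine all right-hand features. If the outputs are correct, they thus determine the left-hand values.

For (a), let these values range over $\{1,\dots,n\}$, and fix the randomness so that at least half of the choices succeed. Then $2^{2Ldb}\ge n^{n/2}/2$. For (b), the record is a continuous injection $[0,1]^{n/2}\to\mathbb R^{2Ld}$, so $2Ld\ge n/2$ by invariance of domain. ∎

This applies to paths. It also applies to two complete binary trees joined at their roots, where the diameter is logarithmic. On both, TOGL needs only $Ld=O(\log^2 n)$. For TOGL itself, the obstacle is a hub.

**Theorem 4.** *Let $\Delta\ge3$, and let $G$ have a vertex $c$ adjacent to $\Delta-1$ leaves. Suppose a TOGL network solves the lookup task on $G$ with probability at least $1/2$, using $b\ge\log n$ bits per coordinate of its features, filtration values and pooled vectors. Then $Ldb=\Omega(\Delta\log n)$.*

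*Proof.* Let $r=\lfloor(\Delta-1)/2\rfloor$ of these leaves query $r$ others, and vary only the queried values. In any filtration, each of the $\Delta-1$ leaves except the oldest satisfies $\operatorname{death}(v)=\max\{f(v),f(c)\}$.

For each layer, record the features of $c$ and the pooled vector. For each filtration, also record the identifier and death value of the oldest of these leaves. These $O(Ldb)$ bits determine the features of all querying leaves. As before, for some choice of the randomness there must be at least $n^r/2$ different records. ∎

With word-sized features, the optimal product of depth and width for lookups on connected graphs of maximum degree $\Delta$ therefore lies between $\Omega(\Delta)$ and $O(\Delta\log^3 n)$.

## 6 Conclusion

Returning persistence tuples to their vertices lets a GNN simulate shared memory. At polylogarithmic size, this gives exactly the power of efficient parallel computation on the graph classes of Theorem 2. Pooling the same tuples provably does not. It remains open whether depth $O(\log^2 n)$ is optimal, and whether trained networks exploit this form of communication.

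## A Computational Details

**Local computation.** Let $z\in[0,2^{j+1})$ be an integer and let $\eta\in[0,\frac12]$. The leading bit of $z$ is

$$\operatorname{ReLU}\big(2(z+\eta-2^j)+1\big)-\operatorname{ReLU}\big(2(z+\eta-2^j)\big).$$

Repeating this splits $z+\eta$ into the bits of $z$ and the remainder $\eta$. For a bit $a$ and $\mu\in[0,1]$, we have $a\mu=\operatorname{ReLU}(a+\mu-1)$. This gives Boolean gates as well as conditional copying of real values. Hence any polynomial-time computation on words is performed exactly by an MLP that can be constructed in polynomial time.

We therefore describe networks as algorithms. The sequence of layers is fixed in advance. Where cases depend on the graph, all are executed, and vertices ignore those that do not apply. Running $r$ procedures side by side multiplies the width by $r$.

With width $O(\Delta)$, a vertex can number its neighbours in $O(\log n)$ layers. For all $j\le\Delta$ in parallel, it finds the $j$th smallest neighbouring identifier by binary search, using sums to count. It can then concatenate lists held by its neighbours in $O(1)$ layers, provided that the total length fits its width: it reads the lengths, and then the lists at the appropriate offsets.

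**Cells.** A *cell structure* is a nonempty family of disjoint vertex sets, called *cells*, each with a distinguished *terminal*, such that:

1. the union of the cells induces a connected subgraph;
2. each cell has a spanning tree of depth at most $4$ rooted at its terminal;
3. no terminal has a neighbour in another cell.

Some vertices may lie in no cell. The others know their terminal and their parent in the tree. We name a cell by its terminal, which stores the state of the cell. Let $H$ be the connected graph on the cells in which two cells are adjacent if an edge joins them, and let $N$ be the number of cells.

In a *neighbour step*, each cell obtains the maximum, over its neighbours in $H$, of a function of the two states. This takes $O(1)$ layers: copy states down the trees, evaluate the function on edges between cells, and take maxima up the trees. In particular, a cell can read from a specified neighbour.

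## B Routing Between Cells: Proofs

We first prove a weak version of Theorem 1, in which a cell structure is given and the data reside at the terminals. All lemmas in this section use width $O(1)$.

Suppose the cells are partitioned into *clusters* with distinct names. Each cell knows the name of its cluster and has a *key*, which is distinct within the cluster. Names and keys are nonnegative words, and keys order each cluster. The keys are *connected* if every cell except the first has an earlier $H$-neighbour in its cluster. Every initial segment of a cluster is then connected.

**Lemma 1.** *Given connected keys, the following take $O(1)$ layers, in all clusters simultaneously.*

*(i) Given a set of active cells with values, each active cell learns the key and value of the next active cell in its cluster, or that there is none.*

*(ii) Given one bit per cell, each cell learns the OR of the bits in its cluster.*

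*Proof.* (i) Encode the tuple (name, key, activity flag, value) of cell $t$ as a positive word $\tau(t)$, preserving lexicographic order. A real value $\mu$ is encoded as the fractional part $\mu/2$. The codes of different clusters occupy disjoint intervals, between which we leave gaps.

Set $f(v)=\tau(t)$ for all vertices of cell $t$, except that an active terminal gets $f(t)=-\tau(t)$. Vertices outside all cells get a constant larger than every code.

Let $t$ be active. The vertices older than $t$ are exactly the active terminals $u$ with $\tau(u)>\tau(t)$. By condition 3, such a terminal is isolated below the threshold $\tau(u)$. Suppose $u$ is the next active cell in the cluster of $t$. It has the smallest code among these terminals, so $\operatorname{death}(t)\ge\tau(u)$. At threshold $\tau(u)$, the initial segment ending at $u$ is fully present and connected. Hence

$$\operatorname{death}(t)=\tau(u).$$

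If there is no next active cell, then $\operatorname{death}(t)$ is some positive value of $f$. It is not the code of a later active cell of the same cluster, which $t$ can check.

(ii) The first cell $r$ of a cluster recognises itself by a neighbour step. It learns the OR from (i), with itself and all cells holding a $1$ active.

Next, use the filtration above with all cells active and one change. If the OR is $1$, set $f(r)=-a$, where $a$ lies in the gap just above the interval of the cluster. Consider a cell $t\neq r$ that is not last in this cluster. If the OR is $1$, then $r$ is older than $t$, and $\operatorname{death}(t)=\tau(t)$. If it is $0$, then older vertices exist, and each is a terminal $u$ with $\tau(u)>\tau(t)$. Thus $\operatorname{death}(t)>\tau(t)$.

All cells except possibly the last now know the OR. Finally, every cell other than $r$ copies the result from an earlier neighbour in its cluster. ∎

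By applying (ii) bit by bit, a cluster can broadcast a $b$-bit number, or find the maximum or minimum of $b$-bit numbers, in $O(b)$ layers.

**Lemma 2.** *Given connected keys and one word per cell, each cell can learn the sum, or the minimum, of the words of all later cells in its cluster in $O(\log n)$ layers. In particular, it can learn the size of its cluster and its own position in the order.*

*Proof.* Write $\odot$ for the operation, and let keys have $B$ bits. Let $A_j$ contain the cells that are last in their cluster among those with the same value of $\lfloor\text{key}/2^j\rfloor$. Then $A_0$ contains all cells, while $A_B$ contains only the last cell of each cluster, whose answer is the neutral element. Every other cell determines which $A_j$ contain it from the key of its successor.

For such a cell $t\in A_j$, let $t^+$ be the next cell of $A_j$ in its cluster. By Lemma 1(i), $t$ can read from $t^+$. If $t\notin A_{j+1}$, then $t^+\in A_{j+1}$.

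Let $S_j(t)$ combine the words in the interval $(t,t^+]$. We read $S_0(t)$ directly. For $t\in A_{j+1}$,

$$S_{j+1}(t)=\begin{cases}S_j(t)&\text{if }t^+\in A_{j+1},\\ S_j(t)\odot S_j(t^+)&\text{otherwise.}\end{cases}$$

Compute these for increasing $j$, with each cell keeping only its latest value. Then, for decreasing $j$, each $t\in A_j\setminus A_{j+1}$ combines $S_j(t)$ with the answer of $t^+$, which is already known. This takes $O(B)$ layers. Summing ones and broadcasting the result of the first cell gives sizes and positions. ∎

A cluster is *ranked* if it has a rooted spanning tree in $H$, and each cell knows its parent and its position $\ell\in\{0,1,\dots\}$ in a preorder traversal. These positions are connected keys, and every subtree occupies an interval.

**Lemma 3.** *Let one cell $y$ be chosen in each ranked cluster, and let $y=y_0,y_1,\dots,y_m$ be its path to the root. In $O(\log n)$ layers, the cells $y_i$ can identify themselves and learn the sizes of their subtrees, and the cluster can be ranked anew with root $y$.*

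*Proof.* Broadcast $\ell(y)$ and the cluster size $\nu$. A cell $v$ with $\ell(v)\le\ell(y)$ lies on the path if and only if

$$\ell(\operatorname{parent}(u))\ge\ell(v)\quad\text{for all $u$ with }\ell(v)<\ell(u)\le\ell(y).$$

Indeed, if $v$ lies on the path, all these $u$ are its proper descendants. Conversely, under this condition, following parents from $y$ cannot skip the position $\ell(v)$. Lemma 2 tests the condition for all $v$ at once.

Let $e_i$ be the first position after the subtree of $y_i$, so that this subtree has size $e_i-\ell(y_i)$. For $j\ge1$, let $c_j$ be the least position greater than $\ell(y)$ of a child of $y_j$, or $\nu$ if there is none. A neighbour step finds $c_j$. We have

$$e_i=\min\big(\{\nu\}\cup\{c_j: j>i\}\big).$$

This holds because all children considered on the right come after the subtree of $y_i$, and the first cell after that subtree, if any, is one of them.

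Temporarily treat the path as a cluster with the connected keys $\nu-\ell(y_i)$, and all other cells as singletons. Lemma 2 gives $e_i$ to $y_i$. For $i\geq 1$, this cell then also knows $e_{i-1}=\min\{c_i,e_i\}$.

Now reverse the parent pointers along the path, using a neighbour step. Assign the key

- $(0,\ell(v),0)$ to each $v$ with $\ell(v)\ge\ell(y)$;
- $(0,\,e_{i-1}-1,\,\nu-\ell(y_i))$ to $y_i$, for $i\ge1$;
- $(1,\ell(v),0)$ to every other cell.

These keys describe the following preorder of the new tree. The root $y_0$ visits its old children and then $y_1$. For $i\ge1$, the cell $y_i$ visits its old children after $y_{i-1}$, then $y_{i+1}$ if it exists, and then its old children before $y_{i-1}$. The keys are therefore connected, and Lemma 2 turns them into positions. ∎

**Lemma 4.** *In $O(\log^2 n)$ layers, all cells can be made into one ranked cluster.*

*Proof.* Start with singletons named by their identifiers. We describe a phase of $O(\log n)$ layers that removes at least a quarter of the clusters, whenever there are at least two.

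Each cluster selects an edge $(y,x)$ of $H$ with $y$ inside and $x$ outside it. This needs a neighbour step and a maximum. We obtain a loopless directed graph on the clusters with all out-degrees equal to $1$.

We colour this graph by the method of Cole and Vishkin (1986). The names are the initial colours. In each round, a cluster finds the first bit in which its colour differs from that of its target. The index of this bit, together with its own value there, is its new colour. The colouring remains proper, and the length of a colour drops from $b$ to $\lceil\log_2b\rceil+1$ at a cost of $O(b)$ layers. After $O(\log n)$ layers in total, at most eight colours remain.

Let $I$ initially contain the $s$ clusters of in-degree $0$, which form an independent set. Extend it to a maximal independent set, one colour at a time. This takes $O(1)$ neighbour steps and ORs.

Every cluster outside $I$ is the target of a member of $I$ or has its target in $I$. There are at most $|I|$ of the first kind. Since the average in-degree is $1$, the number of the second kind is at most

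$$\sum_{X\in I}\operatorname{indeg}(X)\le|I|+\sum_X\max\{\operatorname{indeg}(X)-1,0\}=|I|+s\le2|I|.$$

Thus $I$ contains at least a quarter of the clusters.

Each $X\in I$ is re-rooted at its cell $y$ by Lemma 3. It makes $x$ the parent of $y$ and adopts the name of its target, which is not in $I$. Its cells receive the keys $(\ell(x),1,\text{old name},\ell(v))$. Cells of clusters outside $I$ receive $(\ell(v),0,0,0)$.

These keys describe the preorder in which each cell visits its newly attached trees before its old children. Lemma 2 turns them into positions, so key lengths do not grow from phase to phase. After $O(\log n)$ phases, one cluster remains. ∎

**Lemma 5.** *After $O(\log^2 n)$ layers of preparation, the cells have positions $0,\dots,N-1$ such that every shift takes $O(1)$ layers. That is, for any integer $s$ known to all cells, each position $i$ can read from position $i+s$, if it exists.*

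*Proof.* Apply Lemma 4. If $N\le3$, neighbour steps suffice, so let $N\ge4$ and $|s|<N$.

Let $y$ be the cell at position $\lfloor N/2\rfloor$. Every subtree with more than $N/2$ cells contains $y$. Using Lemma 3, find the deepest cell $z$ on the path from $y$ to the root whose subtree has more than $N/2$ cells. Every component of the tree without $z$ has at most $N/2$ cells. Re-root at $z$.

The subtrees of the children of $z$ now divide the positions $1,\dots,N-1$ into intervals of length at most $N/2$. Put $h=\lfloor N/4\rfloor\ge N/7$, and let $p$ be the first position after the interval containing $h$. Then $h<p\le h+N/2\le 3N/4$. The number $p$ is the least position greater than $h$ of a child of $z$, so all cells can learn it. The two *tapes*

$$\{1,\dots,p-1\}\quad\text{and}\quad\{p,\dots,N-1\}$$

have at least $h$ cells each. The parent of a cell on a tape is either $z$ or an earlier cell on the same tape.

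Choose one tape to receive and the other to send. Give $z$ the key $0$, a receiving position $i$ the key $2(i+s+N)$, and a sending position $j$ the key $2(j+N)+1$. The keys increase along both tapes and are therefore connected. If $i+s$ is on the sending tape, it is the successor of $i$. Lemma 1(i) thus performs a shift by any offset from one tape to the other.

To shift within a tape, cut it into at most seven intervals of length at most $h$. Move each to the start of the other tape, and from there to its destination. Finally, $z$ sends and receives through position $1$, which is its neighbour. This needs $O(1)$ further shifts between tape positions. ∎

Give each cell $S\le n^{O(1)}$ *slots* of $O(1)$ words each. A slot may hold a query or a *record* (label, priority, value). Records with equal labels have distinct priorities.

**Theorem 5 (Routing, weak version).** *Given a cell structure, a network of depth $O(\log^2 n)$ and width $O(S)$ can sort the contents of the slots. It can also give each query the matching record of highest priority, or report that there is none.*

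*Proof.* Apply Lemma 5, and give slot $\sigma\in\{0,\dots,S-1\}$ of position $i$ the index $iS+\sigma$. In a shift of this array by $s$, that slot reads from slot $(\sigma+s)\bmod S$ of position $i+\lfloor(\sigma+s)/S\rfloor$. This consists of $S$ shifts of cells, which we run side by side in $O(1)$ layers.

Batcher's merge exchange (Knuth, 1998, Algorithm 5.2.2M) sorts $nS$ items in $O(\log^2(nS))$ rounds. Each round compares predetermined disjoint pairs $(j,j+s)$ with a common offset $s>0$, and puts the smaller item at $j$. Two shifts implement a round. We regard the nonexistent slots, from index $NS$ onwards, as holding $+\infty$, so comparisons involving them can be skipped.

To answer queries, stamp the content of each slot with its index. Sort by label and priority, placing queries after all records with the same label and empty slots at the end. For $j=0,\dots,\lceil\log_2(nS)\rceil$, let each slot that has not yet seen a record copy the one seen by the slot $2^j$ places earlier, if any. Each query then has the nearest preceding record, if one exists, and accepts it if the labels agree. Sorting by the stamps returns the answers. ∎

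Values are only ever copied, so they may be real numbers in $[0,1]$. The same is true in the next section.

## C Routing Between Vertices: Proof of Theorem 1

Let $T$ be a maximal set of vertices at pairwise distance at least $3$. Attach each neighbour of $T$ to its unique neighbour in $T$. Attach each remaining vertex outside $T$ to an adjacent neighbour of $T$. This gives a cell structure with terminals $T$ that covers $V$ by trees of depth at most $2$. We call its cells *coarse*. They have at most $K=\Delta^2+1$ vertices.

**Part (c).** Take $T$ to be the original vertices and the midpoints. Each midpoint collects the inputs of the five new vertices on its path. Apply Theorem 5 with $S=O(1)$, using identifiers as priorities, and pass the answers back. ∎

**Part (b).** With width $O(\Delta^2)$, a vertex can read $O(1)$ words from all vertices within distance $2$ in $O(1)$ layers. We maintain a colouring in which such vertices have different colours, starting from the identifiers, and reduce it as in Kuhn and Wattenhofer (2006).

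Split the palette into groups of $2K$ colours. For $j=K+1,\dots,2K$, vertices with the $j$th colour of a group move to one of its first $K$ colours that is unused within distance $2$. Renumbering then halves the number of groups, rounded up. After $O(K\log n)$ layers, $K$ colours remain, and we construct $T$ greedily, one colour at a time.

Each terminal collects the inputs of its cell. Apply Theorem 5 with $S=O(K)$, and pass the answers back. ∎

**Part (a).** A coarse cell may now be too large for its terminal to store. We create additional terminals where they are needed.

*Step 1: a sparse backbone.* Luby's algorithm (1986) finds a maximal independent set in $O(\log n)$ rounds with probability at least $1-1/(2n)$. In each round, undecided vertices draw random words, local maxima join the set, and their neighbours drop out. On the square of $G$, a round takes $O(1)$ layers of maximum aggregation. This gives $T$.

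Apply Lemma 4 to the coarse cells. Each non-root cell $t$ selects an edge of $G$ to its parent cell. Together with the tree paths inside the two cells, this edge forms a path $P_t$ between their terminals, with at most four inner vertices. Let $D$ be the union of $T$ and these paths. Restricting the coarse cells to $D$ again gives a cell structure.

Each vertex of $D$ keeps its input, and each other vertex adjacent to $D$ passes its input to one neighbour in $D$. Each $z\in D\setminus T$ then chooses a path $P_t$ through it and sends its list, of length at most $\Delta+1$, along that path to $t$. A terminal receives at most four lists. Any other vertex relays only lists bound for its own terminal and possibly the list of its parent. Hence width $O(\Delta)$ suffices.

If a coarse cell has at most $10^4\Delta$ vertices whose inputs are still uncollected, its terminal collects these as well. Let $U$ be the set of vertices left over. If $U$ is empty, Theorem 5 finishes the proof. Otherwise $|U|>10^4\Delta$.

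*Step 2: additional cells.* A vertex $w\in U$ is neither in $D$ nor adjacent to it. It therefore has depth $2$ in its coarse cell, and its parent $g(w)$, which we call its *gate*, lies outside $D\cup U$. Let $C(w)$ contain the vertices of $U\setminus\{w\}$ adjacent to $w$ or to $g(w)$. Then $|C(w)|\le2\Delta$. Call $X\subseteq U$ *conflict-free* if $C(w)\cap X=\emptyset$ for all $w\in X$.

A conflict-free set defines a cell structure $\mathcal C(X)$, which can be built in $O(1)$ layers. Start with the coarse cells restricted to $D$, and add a cell $\{w,g(w)\}$ with terminal $w$ for each $w\in X$. In every coarse cell that meets $X$, choose one such $w$ and merge the restricted coarse cell into the cell of $w$. The old terminal loses its role.

We check the three conditions. The gates are distinct and each is adjacent to $T$, so the cells are disjoint and their union is connected. Merged cells have depth at most $4$. The only neighbour of $w\in X$ in the union is $g(w)$, by conflict-freeness and the definition of $U$. A surviving terminal from $T$ has all its neighbours in its coarse cell, to which nothing was added.

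*Step 3: one trial.* Colour $U$ independently and uniformly with the colours $0,\dots,100\Delta-1$. Call $w$ *free* if $C(w)$ contains no vertex of colour $0$ and none of the colour of $w$. Let $W$ be the set of free vertices of colour $0$. Every vertex of $U$ adjacent to the gate of a member of $W$ passes its input through one such gate to that member. This includes the members of $W$ themselves.

For $c\ne0$, let $U_c$ contain the free vertices of colour $c$ that are adjacent to no gate of $W$. Then $W\cup U_c$ is conflict-free. Indeed, freeness excludes every conflict except $w\in C(u)$ with $u\in W$ and $w\in U_c$. Such a $w$ is not adjacent to $u$, because $w$ is free. It is not adjacent to $g(u)$ by definition.

On $\mathcal C(W\cup U_c)$, number the members of $W$ and of $U_c$ using Lemmas 4 and 2. By Theorem 5 with $S=O(1)$, move the input of the $r$th member of $U_c$ to the $\lceil r/80\rceil$th member of $W$, if there is one. Do this for all $c$ side by side, at total width $O(\Delta)$.

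Now consider $\mathcal C(W)$. Each displaced terminal from $T$ passes its inputs to its replacement, after which every terminal holds $O(\Delta)$ inputs. Apply Theorem 5 with $S=O(\Delta)$, and return the answers and their priorities along the reversed routes. The trial has depth $O(\log^2 n)$ and width $O(\Delta)$.

*Step 4: success probability.* Every record returned is a true match. A query therefore receives its correct answer whenever both its own input and that of the correct source reach $\mathcal C(W)$. Inputs from outside $U$ always do.

Put $\rho=|U|/(100\Delta)>100$. We bound four bad events, where the last two concern only those of the two vertices that lie in $U$.

- Fewer than $\rho/2$ vertices have colour $0$. By Chebyshev's inequality, this has probability at most $4/\rho\le0.04$.
- More than $\rho/4$ vertices of colour $0$ are not free. Their expected number is at most $0.02\rho$, so this has probability at most $0.08$.
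- One of the two vertices is not free. This has probability at most $2\cdot0.04$.
- The colour class of one of the two has more than $20\rho$ members. Its expected size is at most $\rho+1\le2\rho$, so this has probability at most $2\cdot0.1$.

With probability at least $0.6$, none of these occurs. Then $|W|\ge\rho/4$, the relevant classes have at most $80|W|$ members, and both inputs arrive.

Run $O(\log n)$ independent trials side by side, and let each vertex keep the answer of highest priority. By a union bound, some query fails with probability at most $1/(2n)$. Together with Step 1, this proves the claim. ∎

## D Expressivity of TOGL: Proof of Theorem 2

**From algorithms to networks.** Suppose the algorithm uses $P$ processors for $R$ steps. Construct the cells as in part (b) or (c) of Theorem 1. There are at least $n/(\Delta^2+1)$ or $n/5$ of them, respectively. In the first case, each terminal collects the vertices of its cell and their edges. In the second, each midpoint collects the new vertices and the edges of its path.

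Sorting these items by Theorem 5 gives each its place in the input lists, and sorting back tells each vertex its place. Store each input word as a record whose label is its memory address and whose priority is $0$.

Let each cell host polylogarithmically many processors, numbered according to its position, so that all $P$ are hosted. A processor keeps its registers locally and has $R+1$ slots. It stores each write as a new record, labelled by the address. Priorities are ordered first by time and then by precedence among processors.

All reads of one step are then answered by one application of Theorem 5, with unwritten addresses returning $0$. A final application delivers the outputs to the vertices. Beyond the construction of the cells, the depth is $O((R+1)\log^2 n)$, and the width is polylogarithmic. By Appendix A, the network can be written down in polylogarithmic time.

**From networks to algorithms.** Let the description of the network have $s=(\log n)^{O(1)}$ bits. The product of the denominators of all weights is a common denominator for all intermediate values, and their magnitudes are at most $(n2^s)^{O(s)}$. They therefore have polylogarithmic length.

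On both graph classes, $|E|\le n(\log n)^{O(1)}$. One processor per vertex or edge evaluates the MLPs. Sums and maxima are computed by parallel sorting and balanced trees. It remains to calculate the tuples of a filtration.

Sort the edges by entry value. For each edge, consider the components of its two ends in the graph formed by all earlier edges. It suffices to find the oldest vertex in each of these two components. If the two vertices coincide, the edge closes a cycle. Otherwise the younger one dies at the entry value of the edge.

We find these vertices recursively. Split the edge list into halves and compute the components of the first half. In the second half, replace each endpoint by the oldest vertex of its component. Then treat the two halves independently. By induction, when a list has shrunk to one edge, its endpoints are the required vertices.

There are $O(\log n)$ levels of recursion. On each level, all subproblems together form one connectivity problem on a disjoint union with $O(|E|)$ vertices and edges. Shiloach and Vishkin (1982) solve this in $O(\log n)$ time with $O(|E|)$ processors, and sorting finds the oldest vertex of each component. Every layer, and hence the whole network, is thus evaluated by an efficient PRAM algorithm. ∎
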